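\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hD}{\widehat D}
\newcommand{\hM}{\widehat M}
\newcommand{\hF}{\widehat F}
\newcommand{\hH}{\widehat H}
\newcommand{\bB}{\bar B}
\newcommand{\bn}{\bar\nu}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{Between the Minimum and the Average:\\
Optimal Species Tree Estimation Under Bounded Unbiased Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many loci are needed to reconstruct a species tree from coalescence times whose errors are bounded by $\delta$ and have mean zero given the gene tree, but are otherwise arbitrary. The model is the multispecies coalescent with constant population size, $n$ species and internal branches of length at least $\mu$. For failure probability $\eps\le 1/10$, as $\mu\to0$ and $n/\eps\to\infty$, the minimax number of loci is asymptotic to $\ln(n/\eps)$ times $1/\mu$ if $\delta\ll\mu$, times $9\delta^2/(2\mu^3)$ if $\mu\ll\delta\ll\sqrt\mu$, and times $(8/3+8\delta^2)/\mu^2$ if $\delta\gg\sqrt\mu$. The minimum across loci is optimal in the first range and the average in the third. In the second, the optimum is attained by averaging the smallest $3\delta^2/(2\mu)$ fraction of the estimates.
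\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, the genealogy of one locus is an unreliable guide to the species tree, and information has to be pooled over many loci. There are two standard ways to pool coalescence times. One can take their \emph{average}, as in shallowest divergence clustering~\cite{MK06} and STEAC~\cite{LYPE09}, or their \emph{minimum}, as in the GLASS method of Mossel and Roch~\cite{MR10} and the maximum tree~\cite{LYP10}. With exact times the minimum is far better. On three species with a short internal branch of length $\mu$, Roch~\cite{Roc13} showed that its failure probability decays at the optimal rate $\mu$ per locus, against about $3\mu^2/8$ for the average. He posed the extension of this analysis to estimated gene trees as an open problem.

Mossel and Roch~\cite{MR10} allowed errors, assuming only that they are at most $\delta$ in absolute value. For constant population size and $\delta<\mu/2$, they proved that GLASS recovers a tree on $n$ species with probability $1-\eps$ from $(\mu-2\delta)^{-1}\ln(n/\eps)$ loci. The condition is severe, since every single estimate must resolve the shortest branch, and GLASS is known to be sensitive to underestimated times~\cite{DD14}. One may hope that \emph{centered} errors cancel across loci, so that much larger errors could be tolerated at a similar cost.

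Here we find how far this is true. We keep the error model of~\cite{MR10} and add one assumption: given the gene tree, each error has mean zero. The law of the errors remains unknown and may depend on the gene tree. For constant population size, as $\mu\to0$ and $n/\eps\to\infty$, we show that the minimax number of loci is $(1+o(1))K\ln(n/\eps)$, where $K$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clcl}
Regime & Size of the errors & $K$ & An optimal statistic\\ \hline
I & $\delta\ll\mu$ & $1/\mu$ & the minimum\\
II & $\mu\ll\delta\ll\sqrt\mu$ & $9\delta^2/(2\mu^3)$ & mean of the lowest $3\delta^2/(2\mu)$ fraction\\
III & $\delta\gg\sqrt\mu$ & $(8/3+8\delta^2)/\mu^2$ & the average
\end{tabular}
\end{center}
At the two transitions we determine the number of loci up to a constant factor. Regime I follows easily from earlier work. The main results are the matching bounds in Regime II and the lower bound in Regime III.

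Thus unbiased errors of any size can be tolerated, but the order $1/\mu$ of GLASS is out of reach of every method as soon as $\delta\gg\mu$. Once $\delta\gg\sqrt\mu$, which may still be a very small error, no method improves on plain averaging even by a constant factor. In Regime II the minimum is inconsistent, and our statistic has a decay rate of larger order than that of the average. The lower bound in this regime holds even if the true gene tree topologies are supplied.

The closest earlier results concern sequence data. Dasarathy, Nowak and Roch~\cite{DNR15} showed that order $\mu^{-2}$ loci of any length suffice under the Jukes--Cantor model. Mossel and Roch~\cite{MR17} showed that, with $L$ sites per locus and $L$ a power of $1/\mu$ between $1$ and $\mu^{-2}$, distance methods need order $1/(\mu^2\sqrt L)$ loci. See~\cite{DMNR17} for trees without a clock. The idea of interpolating between the minimum and the average is from~\cite{MR17}, where a quantile is used. Since the errors there have size about $\delta=L^{-1/2}$, that result suggests the order $\delta/\mu^2$. We show that this order cannot be obtained from the size and centering of the errors alone: in Regime II one needs a further factor $\delta/\mu$. The two error models differ, and neither result contains the other. Hill and Roch~\cite{HR25} proved lower bounds of order $\mu^{-2}$ when substitution rates vary randomly across loci. The problem is also related to estimating the endpoint of a distribution under independent additive noise~\cite{GT04}, and our lower bound follows the approach of least favorable pairs in robust testing~\cite{Hub65}.

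\paragraph{Organization.} Section~\ref{sec:setup} defines the model. Section~\ref{sec:method} gives the algorithm and the main theorem. The upper bounds are proved in Section~\ref{sec:rates}, and the lower bounds in Sections~\ref{sec:errors} and~\ref{sec:optimal}. Section~\ref{sec:general} extends the upper bound, up to constants, to comparable but unequal population sizes, slightly biased errors, and trees without a molecular clock.

\section{Basic Setup}\label{sec:setup}

\paragraph{Species tree.} Let $S$ be a rooted binary ultrametric tree on $n\ge3$ species. Until Section~\ref{sec:general}, all populations have the same size and time is measured in coalescent units. Every internal branch has length at least $\mu$. We write $ab|c$ if $a$ and $b$ are the closest pair among $a,b,c$.

\paragraph{Gene trees.} At each of $k$ loci we sample one allele per species. The gene trees are independent draws from the multispecies coalescent: going back in time, any two lineages in the same population merge at rate $1$. For a gene tree $G$, let $D_{ab}$ be the coalescence time of $a$ and $b$. It is the divergence time of the two species plus a standard exponential variable.

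\paragraph{Estimation errors.} An \emph{error law} is a Markov kernel that takes $G$ to an array of estimates $(\hD_{ab})$. It is \emph{admissible} if, for all $a,b$,
\[
|\hD_{ab}-D_{ab}|\le\delta
\qquad\text{and}\qquad
\E[\hD_{ab}\mid G]=D_{ab}.
\]
The same error law is applied independently at each locus. Errors within a locus may be dependent.

\paragraph{Inference problem.} An algorithm knows $n,\mu,\delta,\eps$ and sees the $k$ arrays of estimates. Let $k^*=k^*(n,\mu,\delta,\eps)$ be the least $k$ for which some algorithm returns the rooted topology of $S$ with probability at least $1-\eps$, for every $S$ and every admissible error law. Note that $k^*$ is nondecreasing in $\delta$. Throughout, $\eps\le1/10$ and $\ell=\ln(n/\eps)$.

\paragraph{Regimes.} Asymptotic statements refer to arbitrary sequences of parameters with $\mu\to0$. Regime I means $\delta/\mu\to0$. Regime II means $\delta/\mu\to\infty$ and $\delta^2/\mu\to0$. Regime III means $\delta^2/\mu\to\infty$. In each regime, $K$ is the quantity in the table above.

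\section{Species Tree Estimation}\label{sec:method}

\paragraph{Tail means.} Let $X$ be an integrable random variable with distribution function $F$. For $0<\alpha\le1$, define
\[
M_\alpha(X)=\frac1\alpha\int_0^\alpha F^{-1}(t)\,dt,
\qquad
H(x)=\E(x-X)_+=\int_{-\infty}^xF(z)\,dz .
\]
For $\alpha<1$ we have the formula of Rockafellar and Uryasev~\cite{RU00},
\begin{equation}\label{eq:ru}
M_\alpha(X)=\max_x\,\{x-H(x)/\alpha\},
\end{equation}
with the maximum attained at $x=F^{-1}(\alpha)$. Indeed, $\int_0^\alpha(x-F^{-1}(t))\,dt\le H(x)$, with equality at that point.

We write $F_{ab}$ and $H_{ab}$ for these functions when $X=\hD_{ab}$. We write $\hF_{ab}$, $\hH_{ab}$ and $\hM_{ab}$ for the versions computed from the empirical distribution of the $k$ estimates. So $\hM_{ab}$ is the mean of the lowest $\alpha$ fraction of the estimates. It is their minimum for $\alpha=1/k$ and their average for $\alpha=1$.

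\paragraph{Inference method.} To assemble the tree we use the insertion algorithm of Pearl and Tarsi~\cite{PT86}. It is deterministic, and it recovers any rooted binary tree from at most $n\log_2n$ correctly answered queries, each asking for the closest pair in a triple of leaves~\cite[Section 4]{EK18}.

\begin{center}
\fbox{\begin{minipage}{11.5cm}\small
\textbf{Algorithm} TAIL\\
\textit{Input:} The estimated coalescence times and a level $\alpha$.
\begin{itemize}
\item $\mathrm{[Pooling]}$ Compute $\hM_{ab}$ for every pair of species.
\item $\mathrm{[Insertion]}$ Run the insertion algorithm. Answer each query with a pair in the triple that has the smallest $\hM$.
\item $\mathrm{[Output]}$ Return the resulting topology, or any topology if the run fails.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theorem}[Optimal Number of Loci]\label{thm:main}
Consider the model of Section~\ref{sec:setup}.
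\begin{enumerate}
\item[(a)] In each of the three regimes, if $n/\eps\to\infty$, then
\[
k^*=(1+o(1))\,K\,\ln(n/\eps).
\]
TAIL attains this with $\alpha=1/k$, $\alpha=3\delta^2/(2\mu)$ and $\alpha=1$, respectively.
\item[(b)] There are absolute constants $\mu_0,c,C>0$ such that, for all $\mu\le\mu_0$, $\delta\ge0$, $n\ge3$ and $\eps\le1/10$,
\[
c\,\Phi\,\ell\le k^*\le C\,\Phi\,\ell,
\qquad\text{where}\quad
\Phi=\frac1\mu+\frac{\min\{\delta^2,\mu\}}{\mu^3}+\frac{\delta^2}{\mu^2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{The middle regime.} Suppose that $S$ is $ab|c$ with internal branch $\mu<\delta$. If we add a fair $\pm\delta$ to $D_{ac}$ alone, the minimum eventually selects the wrong pair. Consider instead the comparison of $\hH_{ab}$ with $\hH_{ac}$ at height $\alpha$ above the first divergence. The branch separates them by about $\mu\alpha$. Unbiased errors can undo $\delta^2/2$ of this gap, and the sampling variance is about $2\alpha^3/(3k)$. Maximizing $(\mu\alpha-\delta^2/2)^2/\alpha^3$ gives the level in the theorem. The next section makes this calculation rigorous.

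\section{Convergence Rates}\label{sec:rates}

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_k$ are i.i.d.\ with variance at most $v$ and $|Z_i-\E Z_i|\le b$, then each one-sided deviation of their mean by $t$ has probability at most $\exp(-kt^2/(2v+2bt/3))$.

\begin{lemma}[Effect of the Errors]\label{lem:bias}
Suppose that $D$ has density at most $\kappa$, that $|\xi|\le\delta$, and that $\E[\xi\mid D]=0$. Then, for all $x$,
\[
0\le\E(x-D-\xi)_+-\E(x-D)_+\le\kappa\delta^2/2 .
\]
\end{lemma}
\begin{proof}
The first inequality is Jensen's. By convexity, given $D$, the difference is largest when $\xi=\pm\delta$ with equal probabilities. It then equals $(\delta-|x-D|)_+/2$. Integrate over $D$.
\end{proof}

\begin{lemma}[Lower Tail of a Sample]\label{lem:dkw}
Let $\hF$ be the empirical distribution function of $k$ independent draws from $F$. If $F(x_1)\le p$ and $0<y\le p$, then
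\[
\prob\Big[\sup_{x\le x_1}|\hF(x)-F(x)|>y\Big]\le4e^{-ky^2/(10p)} .
\]
\end{lemma}
\begin{proof}
Let $N=k\hF(x_1)$. By Bernstein's inequality, $|N/k-F(x_1)|\le y/2$ except with probability $2e^{-ky^2/(10p)}$. In that case $N\le3kp/2$. Given $N$, the points up to $x_1$ are a sample from $F_1=F/F(x_1)$, with empirical distribution function $\hF_1$. For $x\le x_1$,
\[
\hF(x)-F(x)=\tfrac Nk\big(\hF_1(x)-F_1(x)\big)+\big(\tfrac Nk-F(x_1)\big)F_1(x).
\]
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas90} gives $\prob[\sup|\hF_1-F_1|>t\mid N]\le2e^{-2Nt^2}$. So the first term exceeds $y/2$ in absolute value for some $x$ with probability at most $2e^{-ky^2/(3p)}$.
\end{proof}

\begin{proposition}[Rate]\label{prop:rate}
In each regime, with $\alpha$ as in Theorem~\ref{thm:main},
\[
\prob[\,\text{\rm TAIL fails}\,]\le18\,n\log_2n\;e^{-(1-o(1))k/K}.
\]
The $o(1)$ depends only on $\mu$ and $\delta$.
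\end{proposition}
\begin{proof}
When all answers are correct, the insertion algorithm asks a sequence of queries that is determined by $S$. Each of these is answered correctly if two comparisons succeed. It therefore suffices to show that, whenever $ab|c$ holds in $S$,
\begin{equation}\label{eq:compare}
\prob[\hM_{ab}\ge\hM_{ac}]\le9e^{-(1-o(1))k/K}.
\end{equation}
Put the origin of time at the divergence of $a$ and $b$. Then $D_{ab}$ is standard exponential, and so is $D_{ac}-\tau$ for some $\tau\ge\mu$.

\medskip\noindent\emph{Regime I.} As in~\cite{MR10}, the comparison succeeds if one locus has $D_{ab}<\mu-2\delta$. This fails with probability $e^{-k(\mu-2\delta)}$.

\medskip\noindent\emph{Regime II.} Here $\mu\ll\delta\ll\alpha\ll1$ and $\mu\alpha=3\delta^2/2$. Both $F_{ab}(2\alpha)$ and $F_{ac}(2\alpha)$ are at most $2\alpha+\delta\le3\alpha$. Apply Lemma~\ref{lem:dkw} to both pairs with $x_1=2\alpha$, $p=3\alpha$ and $y=4\mu$. Since $16\mu^2/(30\alpha)\ge1/K$, except with probability $8e^{-k/K}$ we have
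\begin{equation}\label{eq:good}
|\hF_{ab}-F_{ab}|\le4\mu\quad\text{and}\quad|\hF_{ac}-F_{ac}|\le4\mu\quad\text{on }(-\infty,2\alpha].
\end{equation}
Assume this. Uniformly on $[0,2\alpha]$ we have $F_{ab}(x)=x+o(\alpha)$. Hence $\hat x=\hF_{ab}^{-1}(\alpha)$ satisfies $\hat x=\alpha+o(\alpha)$, with a deterministic bound on the remainder. By~\eqref{eq:ru},
\[
\alpha(\hM_{ac}-\hM_{ab})\ge\hH_{ab}(\hat x)-\hH_{ac}(\hat x).
\]
By Lemma~\ref{lem:bias},
\[
H_{ab}(\hat x)-H_{ac}(\hat x)\ge\int_{\hat x-\mu}^{\hat x}(1-e^{-z})\,dz-\frac{\delta^2}2=(1-o(1))\delta^2 .
\]
By~\eqref{eq:good}, for either pair the function $\hH-H$ changes by at most $4\mu|\hat x-\alpha|=o(\delta^2)$ between $\hat x$ and $\alpha$. Therefore
\[
\alpha(\hM_{ac}-\hM_{ab})\ge(1-o(1))\delta^2+\bar Z-\E Z,
\]
where $Z=(\alpha-\hD_{ab})_+-(\alpha-\hD_{ac})_+$ and $\bar Z$ is its mean over the loci. The two terms of $Z$ are nonnegative, so
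\[
|Z|\le\alpha+\delta,
\qquad
\E Z^2\le2\int_0^{\alpha+\delta}z^2\,dz=(1+o(1))\frac{2\alpha^3}3 .
\]
Since $\alpha\delta^2=o(\alpha^3)$, Bernstein's inequality bounds the probability that $\bar Z-\E Z\le-(1-o(1))\delta^2$ by
\[
\exp\Big(-(1-o(1))\frac{3k\delta^4}{4\alpha^3}\Big)=\exp\Big(-(1-o(1))\frac{2k\mu^3}{9\delta^2}\Big).
\]
This proves~\eqref{eq:compare}.

\medskip\noindent\emph{Regime III.} Let $\Delta=D_{ac}-D_{ab}$ and $q=1-e^{-\tau}$. With probability $q$, the lineages of $a$ and $b$ merge before time $\tau$, and then $\Delta$ dominates a standard exponential $E$. Otherwise $\Delta$ is distributed as $E$, $-E$ or $0$ with equal probabilities. So, for $0<\lambda<1$,
\[
\E e^{-\lambda\Delta}\le1-\frac{q\lambda}{1+\lambda}+\frac{2\lambda^2}{3(1-\lambda^2)} .
\]
Given $G$, the error in $\Delta$ is centered and at most $2\delta$ in absolute value. By Hoeffding's lemma it multiplies this bound by at most $e^{2\lambda^2\delta^2}$. Take $\lambda=\mu/(4/3+4\delta^2)$. Then
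\[
\ln\E e^{-\lambda(\hD_{ac}-\hD_{ab})}\le-\mu\lambda+\big(\tfrac23+2\delta^2\big)\lambda^2+o(\mu\lambda)=-\frac{1-o(1)}{K},
\]
and Markov's inequality gives~\eqref{eq:compare}.
\end{proof}

\section{Least Favorable Errors}\label{sec:errors}

In this section we construct errors that make two trees on three species hard to distinguish.

\paragraph{Three species.} Let $S_1=ab|c$ and $S_2=ac|b$ have the same two divergence times, at distance $\mu$ from each other. Put the origin of time at the more recent one. The pendant branches play no role, and we take them long enough for all estimates to be positive before this change of origin.

Identify a gene tree with the point $x=(D_{ab},D_{ac},D_{bc})$ of $\mathbb R^3$. It lies on one of three \emph{sheets},
\[
(s,\,s+g,\,s+g),\qquad(s+g,\,s,\,s+g),\qquad(s+g,\,s+g,\,s),\qquad s,g\ge0,
\]
which meet along the \emph{spine} $g=0$. Under $S_j$ the law of $x$ is $B+\nu_j$. In the coordinates $(s,g)$, the two parts have densities
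\begin{align*}
B:&\quad e^{2\mu-3s-g}\,\mathbf 1\{s>\mu\}&&\text{on each sheet},\\
\nu_j:&\quad e^{\mu-2s-g}\,\mathbf 1\{s<\mu<s+g\}&&\text{on sheet }j.
\end{align*}
The measure $\nu_j$ accounts for coalescence in the internal branch, and $B$ has mass $e^{-\mu}$.

Let $\sigma$ exchange the first two coordinates of $\mathbb R^3$. It swaps sheets $1$ and $2$ and fixes the spine pointwise. Call $(Q_1,Q_2)$ a \emph{mirror pair} if $Q_1$ is the law of the estimates under $S_1$ and an admissible error law, and $Q_2=\sigma Q_1$. Then $Q_2$ is the law of the estimates under $S_2$ and the mirrored error law. Put
\[
\gamma=1-\int\sqrt{dQ_1\,dQ_2}=\frac12\int\big(\sqrt{dQ_1}-\sqrt{dQ_2}\big)^2 .
\]

\begin{proposition}[Least Favorable Pair]\label{prop:pair}
In each regime there are mirror pairs with $\gamma\le(1+o(1))/K$. In Regime II the error law can be chosen to add the same number to all three times.
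\end{proposition}

In Regime I we use no errors, which gives $\gamma=1-e^{-\mu}$. In the other regimes the error is a succession of random moves, each with conditional mean zero. Their purpose is to spread out the mass $\nu_1-\nu_2$. We describe the moves first.

\paragraph{Norms.} For a signed measure $Z$ and a positive measure $W$, let $\|Z\|_W^2=\int(dZ/dW)^2\,dW$. By Jensen's inequality, this does not increase when one Markov kernel is applied to both $Z$ and $W$. Also,
\begin{equation}\label{eq:hell}
Q_1,Q_2\ge(1-o(1))W\quad\Longrightarrow\quad\gamma\le\frac{1+o(1)}8\,\|Q_1-Q_2\|_W^2 .
\end{equation}

\paragraph{Rounding.} To \emph{round $s$ to $h\mathbb Z$} is to replace it by one of the two adjacent multiples of $h$, with the probabilities that preserve its mean, keeping $g$ and the sheet. This adds one number, at most $h$ in absolute value, to all three times. Write $\bB$ and $\bn$ for the images of $B$ and $\nu_1$. Let $\pt s$ denote the measure $e^{-g}dg$ on the line with first coordinate $s$ in the sheet under consideration.

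Suppose that $h\to0$ and $\mu/h\to0$. Direct integration shows that, on each sheet,
\begin{equation}\label{eq:B}
\bB=\sum_{i\ge0}b_i\pt{ih},\qquad b_0\sim\frac h2,\qquad b_i\sim he^{-3ih}\ \text{ uniformly in }i\ge1 .
\end{equation}
The measure $\bn$ lives on the lines $s=0$ and $s=h$ of sheet $1$. Write $\bn=\mu\pt0+R$. On these two lines, the density of $R$ with respect to $e^{-g}dg$ is $O(\mu^2/h+\mu\mathbf 1\{g<\mu\})$. Hence
\begin{equation}\label{eq:R}
|R|\le o(1)\bB,\qquad\|R\|_{\bB}^2=O(\mu^4/h^3+\mu^3/h).
\end{equation}

\paragraph{Steps.} For a vector $e$ and a signed measure $w$, let $\nabla_ew$ be the sum of the translates of $w$ by $e$ and by $-e$, minus $2w$.

\begin{lemma}[Steps]\label{lem:steps}
Suppose that earlier moves have produced the law $\bB+\bn$ under $S_1$, where $\bB$ is $\sigma$-invariant and $\bn\ge0$. Let $e_1,\dots,e_r$ be vectors and $w_1,\dots,w_r$ signed measures such that
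\begin{equation}\label{eq:room}
2\sum_l\big(|w_l|+\sigma|w_l|\big)\le\bB .
\end{equation}
Then one more mean-zero move, of size at most $\max_l\|e_l\|_\infty$ in each coordinate, produces laws $Q_1$ and $Q_2=\sigma Q_1$ with
\[
Q_1-Q_2=Z-\sigma Z,\qquad\text{where}\quad Z=\bn-\sum_l\nabla_{e_l}w_l .
\]
If the left side of~\eqref{eq:room} is at most $o(1)\bB$, then $Q_1,Q_2\ge(1-o(1))\bB$.
\end{lemma}
\begin{proof}
Let $P=\bB+\bn$. From the point $x$, move by each of $\pm e_l$ with probability $(dw_l^-/dP)(x)$, and by each of $\pm\sigma e_l$ with probability $(d\sigma w_l^+/dP)(x)$. Otherwise stay at $x$. By~\eqref{eq:room} these probabilities sum to at most $1$. The new law is
\begin{equation}\label{eq:Q}
Q_1=\bB+\bn+\sum_l\nabla_{e_l}w_l^-+\sigma\sum_l\nabla_{e_l}w_l^+ ,
\end{equation}
and both claims follow.
\end{proof}

We now prove Proposition~\ref{prop:pair}. It is enough to come within an arbitrarily small fixed fraction of the constant $1/K$. Auxiliary constants and functions are therefore fixed before the limit is taken.

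\paragraph{Regime II.} Fix $\eta>0$. There is a smooth, compactly supported function $u$ on $[0,\infty)$ such that
\begin{equation}\label{eq:u}
u(z)=z\text{ near }0,\qquad0\le u<1,\qquad\int_0^\infty(u'')^2\le\frac49+\eta .
\end{equation}
To see this, note that $\frac23(1-y/3)_+$ is a probability density on $(0,\infty)$ with mean $1$ and squared $L^2$ norm $4/9$. Approximate it in $L^2$ by a smooth density $f$ with compact support in $(0,\infty)$ and mean less than $1$. The function $z\mapsto\int\min\{z,y\}f(y)\,dy$ equals $z$ near $0$, has second derivative $-f$, and increases to a constant less than $1$. Bring it back to $0$ with a cutoff over a long interval. This adds arbitrarily little to the integral in~\eqref{eq:u}.

Fix also an integer $J\ge1$. Using a cutoff supported very close to $0$, write $u=u_1+u_2$ with $u_1,u_2$ smooth and nonnegative, $u_2=0$ near $0$, and $\sup(J^2u_1+u_2)<1$. Set
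\[
h=\frac\delta{J+1},\qquad A=\frac{(Jh)^2}{2\mu},\qquad\text{so that}\quad\mu\ll h\ll A\ll1 .
\]
Round $s$ to $h\mathbb Z$. Then take short steps $e_1=h(1,1,1)$ near the boundary and long steps $e_2=Je_1$ away from it, according to the following measures on sheet $1$:
\[
w_1=\frac{\mu A}h\sum_{i\ge1}u_1\Big(\frac{ih}A\Big)\pt{ih},
\qquad
w_2=\frac{\mu A}{J^2h}\sum_{i\ge1}u_2\Big(\frac{ih}A\Big)\pt{ih}.
\]
The coefficient of $\pt{ih}$ in $2(w_1+w_2)$ is $h\,(J^2u_1+u_2)(ih/A)$, and it vanishes unless $ih=O(A)$. So~\eqref{eq:room} follows from~\eqref{eq:B}. The total error is a multiple of $(1,1,1)$ of size at most $h+Jh=\delta$.

Consider $\nabla_{e_1}w_1+\nabla_{e_2}w_2$. It has no mass on $s<0$. On the line $s=0$ it is exactly $\mu\pt0$, because $u_1(h/A)=h/A$ and $u_2$ vanishes near $0$. Taylor's formula on the other lines gives
\[
Z=R-\frac{\mu h}A\sum_{1\le i\le O(A/h)}\Big(u''\Big(\frac{ih}A\Big)+o(1)\Big)\pt{ih},
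\]
with a uniform $o(1)$. By~\eqref{eq:R}, $\|R\|_{\bB}^2=o(\mu^2/A)$. Using~\eqref{eq:B} and a Riemann sum, we get
\[
|Z|\le o(1)\bB,\qquad\|Z\|_{\bB}^2=\frac{\mu^2}A\Big(\int(u'')^2+o(1)\Big).
\]
Since $w_1,w_2\ge0$, formula~\eqref{eq:Q} shows that $Q_1=\bB+\bn$ and $Q_2=Q_1-Z$ on sheet $1$. Sheet $2$ is the mirror image, and both laws equal $\bB$ on sheet $3$. Hence~\eqref{eq:hell} applies and gives
\[
\gamma\le\frac{1+o(1)}4\|Z\|_{\bB}^2\le\frac{\mu^3}{2\delta^2}\Big(1+\frac1J\Big)^2\Big(\frac49+\eta+o(1)\Big).
\]
Let $J\to\infty$ and $\eta\to0$ to obtain $2\mu^3/(9\delta^2)$.

\medskip
In Regime III we may pass to a subsequence and assume that $\delta$ tends to $0$, to a finite positive limit, or to infinity. In the first two cases we show that steps can remove everything from $Q_1-Q_2$ except the difference in the means.

\paragraph{Regime III, $\delta\to0$.} Let $h=\delta/4$, so that $\mu/h^2\to0$. Round $s$ and then $g$ to $h\mathbb Z$, and keep the notation $\bB,\bn,R$ for the images. The measure $e^{-g}dg$ is rounded to masses $\omega(g)$, with $\omega(g)\sim he^{-g}$ uniformly for $g>0$. At a lattice point with $s,g>0$, the mass of $\bB$ is $(1+o(1))h^2p(s,g)$, where
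\[
p(s,g)=e^{-3s-g}.
\]
By~\eqref{eq:R} and the contraction of norms, $\|R\|_{\bB}^2=o(\mu^2)$.

Fix a smooth, compactly supported $u$ on $[0,\infty)$ with $u(z)=z$ near $0$. Then $\int u''=-1$ and $\int zu''(z)\,dz=0$. We use three kinds of steps on sheet $1$. In each, $e=hv$ for a direction $v$ in the $(s,g)$ plane, and $w$ is given by its masses at the lattice points with $s,g>0$.
\begin{enumerate}
\item[(i)] $v=(1,0)$ and $w=(\mu/h)\,u(s)\,\omega(g)$. Off the spine, $\nabla_ew$ equals $\mu\omega(g)$ at $s=0$, and $\mu h^2e^{-g}(u''(s)+o(1))$ at $s>0$.
\item[(ii)] $v\in\{(1,0),(0,1),(1,1)\}$ and $w=\mu\varphi(s,g)$, where $\varphi\in C_c^\infty((0,\infty)^2)$.
\item[(iii)] $v=(0,1)$ and $w=\mu\varphi(s,g)$, where $\varphi=\chi(s)u(g)$ and $\chi\in C_c^\infty((0,\infty))$.
\end{enumerate}
In (ii) and (iii), $\nabla_ew=\mu h^2(\partial_v^2\varphi+o(1))$ off the spine, on a bounded set. Steps of kind (iii) also put mass on the spine, but this mass cancels in $Z-\sigma Z$. For any fixed finite collection of such steps, the left side of~\eqref{eq:room} is $O(\mu/h^2)\bB$. The roundings change each time by at most $2h$, and so does the step. The error law is therefore admissible.

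Let $V$ be the linear span of the functions $\partial_v^2\varphi$ in (ii) and (iii), and let $f_0=-u''(s)e^{-g}$. Given $f\in V$, use step (i) together with the steps that make up $f$. Off the spine, $Z-R$ vanishes at $s=0$. At $s>0$ it has masses $\mu h^2(f_0-f+o(e^{-g}))$, supported on a bounded range of $s$. Lemma~\ref{lem:steps} and~\eqref{eq:hell} give
\begin{equation}\label{eq:proj}
\gamma\le\frac{\mu^2}4\Big(\iint\frac{(f_0-f)^2}p\,ds\,dg+o(1)\Big).
\end{equation}

We minimize over $f$ in the Hilbert space $L^2(p^{-1}ds\,dg)$ on $(0,\infty)^2$. Suppose that $p\psi$ is orthogonal to $V$. By (ii), the Hessian of $\psi$ vanishes as a distribution, so $\psi=a_0+a_1s+a_2g$. By (iii), $\int(a_0+a_1s)\chi(s)\,ds=0$ for every $\chi$, so $a_0=a_1=0$. Thus $V^\perp$ is contained in the line spanned by $gp$. The squared distance from $f_0$ to $V$ is therefore at most
\[
\frac{\big(\iint gf_0\big)^2}{\iint g^2p}=\frac1{2/3}.
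\]
So~\eqref{eq:proj} comes arbitrarily close to $3\mu^2/8$, as required.

\paragraph{Regime III, $\delta\to d\in(0,\infty)$.} Fix $0<\eta<d/5$. Round $s$ to $\eta\mathbb Z$, and let $B_0$ be the rounding of the measure $B$ at $\mu=0$. The density of the rounded $B$ with respect to $B_0$ tends uniformly to $1$. The density of the rounded $\nu_1/\mu$ converges boundedly, almost everywhere, to that of $\pt0$ on sheet $1$.

Next add an independent vector $\xi$. We choose its density to be continuous, even, $\sigma$-invariant, and positive exactly on the open cube of half-width $d-3\eta$. By placing most of its mass near $\pm(d-3\eta)(1,-1,0)$, we arrange that
\[
\E(\xi_2-\xi_1)^2\ge4(d-4\eta)^2 .
\]
Let $p$ and $f_0$ be the Lebesgue densities on $\mathbb R^3$ obtained from $B_0$ and $\pt0$ by adding $\xi$. Then $p$ is continuous. The open set $\Omega=\{p>0\}$ is connected, because the cubes are wider than the spacing $\eta$. After these two moves, $\bB=(1+o(1))p$ uniformly, and $\bn/\mu\to f_0$ in $L^2(p^{-1}dx)$ on $\Omega$.

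Let $h=\mu^{1/4}$. We use finitely many steps $e=hv$ and $w=\mu h^{-2}\varphi(x)\,dx$, with fixed $v\in\mathbb R^3$ and $\varphi\in C_c^\infty(\Omega)$. The left side of~\eqref{eq:room} is $o(1)\bB$, and the total error is at most $d-2\eta+o(1)\le\delta$. Moreover $\nabla_ew/\mu\to\partial_v^2\varphi$ in $L^2(p^{-1}dx)$.

Since $\Omega$ is connected, the orthogonal complement of the functions $\partial_v^2\varphi$ consists of $p$ times the affine functions. Let $\Pi$ be the projection onto this complement. We can then make the limit of $Z/\mu$ arbitrarily close to $\Pi f_0$. The projection commutes with $\sigma$. So $\Pi f_0-\sigma\Pi f_0=\Pi(f_0-\sigma f_0)$, and by antisymmetry this is a multiple of $(x_2-x_1)p$. Its squared norm is
\[
\frac{\big(\int(x_2-x_1)(f_0-\sigma f_0)\big)^2}{\int(x_2-x_1)^2p}=\frac4{4/3+\E(\xi_2-\xi_1)^2}.
\]
By~\eqref{eq:hell}, letting $\eta\to0$, we come arbitrarily close to $\mu^2/(8/3+8d^2)$.

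\paragraph{Regime III, $\delta\to\infty$.} Round $s$ to $\mathbb Z$, so that $\bn\le O(\mu)\bB$. Let $r=\sqrt\delta$ and $\delta'=\delta-r-1$. If the rounded point $x$ is outside $[0,r]^3$, output $x$. These outputs have $\bB$-mass $O(e^{-r})$, so they contribute $O(\mu^2e^{-r})=o(\mu^2/\delta^2)$ to $\gamma$.

Otherwise put $y=x/\delta'$ and output $\delta'\zeta$, where $\zeta\in\{\pm1\}^3$ is drawn as follows. The pair $(\zeta_1,\zeta_2)$ equals $(1,1)$, $(1,-1)$ or $(-1,1)$ with probabilities
\[
\frac{y_1+y_2}2,\qquad\frac{1-y_2}2,\qquad\frac{1-y_1}2 .
\]
Independently, $\zeta_3$ has mean $y_3$. Then $\E[\zeta\mid x]=y$, and the total error is at most $1+r+\delta'=\delta$.

The atoms with $\zeta_1=\zeta_2$ have the same mass under $Q_1$ and $Q_2$. Each of the other four has mass $1/4+o(1)$ under both. The two masses of such an atom differ by
\[
\int_{[0,r]^3}\frac{(y_2-y_1)(1+\zeta_3y_3)}4\,d\bn=(1+o(1))\frac\mu{4\delta},
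\]
since $y_2-y_1=g/\delta'$ on sheet $1$. Hence $\gamma=(1+o(1))\mu^2/(8\delta^2)$. This completes the proof of Proposition~\ref{prop:pair}. $\blacksquare$

\section{Optimality}\label{sec:optimal}

We pass from three species to $n$ by placing many independent triples in one tree.

\begin{proposition}[Many Species]\label{prop:many}
Suppose that there is a mirror pair with $\gamma<1$, and let $I=\gamma/(1-\gamma)$. If some algorithm succeeds with probability at least $1-\eps$ from $k$ loci, for all trees and admissible error laws, then
\[
kI+\sqrt{2kI}\ge\ln\frac n{20\eps}.
\]
\end{proposition}
\begin{proof}
Let $\pi=\int\min\{dQ_1^{\otimes k},dQ_2^{\otimes k}\}$. We bound it by the tilting argument of~\cite{SGB67}. Under the probability measure $\sqrt{dQ_1dQ_2}/(1-\gamma)$, the variable $U=\ln(dQ_1/dQ_2)$ is symmetric, since $\sigma$ changes its sign. The inequality $xy(\ln x-\ln y)^2\le(x-y)^2$, applied to the square roots of the two densities, gives $\E U^2\le8I$. With independent copies $U_i$, Jensen's inequality yields
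\begin{equation}\label{eq:pi}
\pi=(1-\gamma)^k\,\E e^{-|U_1+\dots+U_k|/2}\ge e^{-kI-\sqrt{2kI}} .
\end{equation}

Now form $m=\lfloor n/3\rfloor\ge n/5$ disjoint triples of species. Resolve each as $S_1$ or $S_2$, independently and uniformly. Attach the triples and the remaining species to a fixed tree by branches of length at least $T$. Within each triple, apply independently the error law that belongs to its resolution. Report all other times exactly. For each choice of resolutions this error law is admissible.

As $T\to\infty$, with probability tending to $1$, the lineages of every triple merge within its own branch at all $k$ loci. So, up to a vanishing total variation distance, the data consist of independent samples from $Q_1^{\otimes k}$ or $Q_2^{\otimes k}$, one for each triple, and of independent data whose law does not depend on the resolutions. The probability of finding all $m$ resolutions is then at most $(1-\pi/2)^m+o(1)$. Hence $1-\eps\le e^{-m\pi/2}$, and $\pi\le4\eps/m\le20\eps/n$. Combine this with~\eqref{eq:pi}.
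\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} For (a), Proposition~\ref{prop:rate} gives the upper bound, because $\ln(18n\log_2n/\eps)=(1+o(1))\ell$. Propositions~\ref{prop:pair} and~\ref{prop:many} give the lower bound.

For (b), recall that Propositions~\ref{prop:rate} and~\ref{prop:pair} hold along every sequence in a regime, with remainders that depend only on $\mu$ and $\delta$. So there is an absolute constant $\Lambda\ge2$ with the following property. For $\mu\le\mu_0=\Lambda^{-4}$, both propositions hold with $1\pm o(1)$ replaced by $2^{\pm1}$ in each of the ranges
\[
\delta=0,\qquad\Lambda\mu\le\delta\le\sqrt\mu/\Lambda,\qquad\delta\ge\Lambda\sqrt\mu .
\]
Since $n/\eps\ge30$, the quantities $\ln(n/(20\eps))$ and $\ln(18n\log_2n/\eps)$ are both within absolute factors of $\ell$. Thus in these ranges $k^*$ is within absolute factors of $K\ell$, and $K$ is within absolute factors of $\Phi$. Across each of the two gaps between the ranges, $\Phi$ changes by a bounded factor. The monotonicity of $k^*$ in $\delta$ finishes the proof. $\blacksquare$

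\paragraph{Exact topologies.} In Regime II the errors change neither the topology of a triple nor the length of its internal branch. On the event used in Proposition~\ref{prop:many}, the estimates therefore determine the true topology of every gene tree. So the bound $9\delta^2\ell/(2\mu^3)$ also applies to algorithms that are given these topologies.

\paragraph{Multiple alleles.} Theorem~\ref{thm:main} is unchanged if any given number of alleles is sampled from each species. For the upper bound, keep one of them. For the lower bound, let the pendant branches grow. When the alleles of every species merge within its pendant branch, give all pairs of alleles from two given species the same error as before. Otherwise, and within species, make no error. The first event has probability tending to $1$, and on it the times within species are independent of the rest.

\section{Generalization}\label{sec:general}

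Tail means also apply in the setting of~\cite[Section 7]{MR10}, where population sizes and mutation rates vary from branch to branch. Now $D_{ab}$ is the molecular distance between $a$ and $b$ in the gene tree. We assume that in every ancestral population, including the root, the coalescence rate of two lineages lies in $[1/\kappa,\kappa]$ per unit of molecular distance accumulated between them. Internal branches still have length at least $\mu$ in coalescent units. We also allow a small bias:
\[
|\hD_{ab}-D_{ab}|\le\delta,\qquad\big|\E[\hD_{ab}\mid G]-D_{ab}\big|\le\beta:=\frac\mu{16\kappa}.
\]
Thus only the systematic part of the error has to be small compared with the shortest branch.

\begin{proposition}[Rate: General Case]\label{prop:general}
Under these assumptions, let $\mu\le1$ and $\alpha_0=8\kappa^2(\delta+\mu)^2/\mu$. Take $\alpha=\alpha_0$ if $\alpha_0\le1/4$, and $\alpha=1$ otherwise. There is a constant $C_\kappa$ such that, if $k\ge C_\kappa\Phi\ell$, the four-point method applied to $(\hM_{ab})$ returns the unrooted topology of $S$ with probability at least $1-\eps$.
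\end{proposition}
\begin{proof}
Let $r(v)$ be the molecular distance from the root of $S$ to the node $v$. If $v$ is the most recent common ancestor of $a$ and $b$, then $D_{ab}=r(a)+r(b)+Y_v$, where the law of $Y_v$ depends only on $v$. Let $v'$ be the parent of $v$. On the support of $Y_{v'}$, the cumulative hazard of $Y_v$ exceeds that of $Y_{v'}$ by the coalescent length of the branch $vv'$. Cumulative hazards are $\kappa$-Lipschitz, so every quantile of $Y_{v'}$ exceeds that of $Y_v$ by at least $\mu/\kappa$. Hence
\[
M_\alpha(D_{ab})=r(a)+r(b)+M_\alpha(Y_v),\qquad M_\alpha(Y_{v'})\ge M_\alpha(Y_v)+\mu/\kappa .
\]
It follows that, for a quartet with topology $ab|cd$, the sum $M_\alpha(D_{ab})+M_\alpha(D_{cd})$ is smaller than the other two such sums by at least $\mu/\kappa$. The four-point method selects the smallest sum, and the quartets determine the tree. So it suffices to estimate every $M_\alpha(D_{ab})$ with an error less than $\mu/(4\kappa)$.

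Removing the conditional bias from $\hD_{ab}$ changes its tail mean by at most $\beta$. The remaining error is centered and at most $\delta+\beta$ in absolute value. It does not change $M_1$. For $\alpha=\alpha_0$, by Lemma~\ref{lem:bias} and~\eqref{eq:ru}, it changes $M_\alpha$ by at most $\kappa(\delta+\beta)^2/(2\alpha)\le\beta$. It remains to show that
\begin{equation}\label{eq:fluct}
|\hM_{ab}-M_\alpha(\hD_{ab})|<\mu/(8\kappa)
\end{equation}
except with probability $4e^{-c_\kappa k/\Phi}$, and to take a union bound over the pairs. Translate so that the support of $D_{ab}$ starts at $0$.

If $\alpha=1$, then $\Phi\ge c_\kappa(1+\delta^2)/\mu^2$. The variable $D_{ab}$ is dominated by an exponential with mean $\kappa$, and the error is bounded by $\delta$. So~\eqref{eq:fluct} follows from Bernstein's inequality for subexponential variables.

If $\alpha=\alpha_0\le1/4$, then $\delta\le\alpha$ and $\alpha/\mu^2\le16\kappa^2\Phi$. With $x_1=\delta+4\kappa\alpha$ we have $2\alpha\le F_{ab}(x_1)\le6\kappa^2\alpha$. Apply Lemma~\ref{lem:dkw} with $p=6\kappa^2\alpha$ and $y=\mu/(50\kappa^2)\le\alpha$. Except with probability $4e^{-c_\kappa k\mu^2/\alpha}$, we have $|\hF_{ab}-F_{ab}|\le y$ up to $x_1$. Both the true and the empirical maxima in~\eqref{eq:ru} are then attained in $[-\delta,x_1]$. They differ by at most $(x_1+\delta)y/\alpha\le6\kappa y<\mu/(8\kappa)$.
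\end{proof}

For $n\ge4$, the trees in Proposition~\ref{prop:many} have distinct unrooted topologies. So, for $\mu\le\mu_0$ and fixed $\kappa$, the order $\Phi\ell$ cannot be improved in this setting either. We have not determined the leading constant here, nor at the transitions $\delta\asymp\mu$ and $\delta\asymp\sqrt\mu$ of the basic model.

\end{document}
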